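# The Cost of Stability—Complementarity Problems and Generic Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\mathbf M$ be a positive matrix with no zero principal minor. Then the linear complementarity problem LCP($\mathbf q,\mathbf M$) has a solution that survives every small change of $\mathbf q$. It is shown that finding such a solution is NP-hard under randomized reductions. The corresponding question is then studied for two-person games in which one player may take an outside option instead of playing a bimatrix game, so that degeneracy cannot be removed by changing the payoffs. For generic games of this form, finding an outcome that is stable in the sense of Kohlberg and Mertens is equivalent to satisfiability under randomized reductions. Finding an equilibrium that lies in a stable set in the sense of Mertens is PSPACE-complete, even if the equilibria form a single convex set. If both players have outside options, finding an outcome of nonzero index is hard for the whole polynomial hierarchy under randomized reductions. The data are written in binary, and each lower bound for games holds throughout open sets of payoffs.

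## 1. INTRODUCTION

Given a square matrix $\mathbf M$ and a vector $\mathbf q$, the problem LCP($\mathbf q,\mathbf M$) asks for a vector $\mathbf x$ with

$$\mathbf x\geqslant\mathbf 0,\qquad \mathbf w=\mathbf M\mathbf x+\mathbf q\geqslant\mathbf 0,\qquad \mathbf x^T\mathbf w=0.$$

Lemke's algorithm [15] follows solutions of LCP($\mathbf q+\vartheta\mathbf d,\mathbf M$) as $\vartheta$ varies, and ties are usually broken by a lexical perturbation of $\mathbf q$. Broyden [1] described this homotopy when $\mathbf M$ is *nondegenerate*, that is, has no zero principal minor. For almost all $\mathbf d$ the solutions form a graph, and the arcs at a node are given by two auxiliary problems whose matrix $\mathbf G$ is a Schur complement. He noted that the choice of perturbation can decide which solutions are found. He asked whether degeneracy could be resolved in some better way, and what happens for the matrices of bimatrix games.

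Ideally, one would like a solution that does not depend on a fortunate perturbation. Call $\mathbf x$ *stable* if each of its neighborhoods contains a solution of LCP($\mathbf q',\mathbf M$) for all $\mathbf q'$ close enough to $\mathbf q$. If $\mathbf M$ is nondegenerate, every solution has an index, equal up to sign to the degree of $\mathbf G$ [21], and a solution of nonzero index is stable. If $\mathbf M$ is also positive, the indices add up to 1, so a stable solution exists [3, 10]. We show that finding one is nevertheless NP-hard under randomized reductions (Theorem 1).

It might be objected that degenerate solutions are an accident of the data. In games derived from trees they are not. Suppose that player 1 may either take a fixed outside option or play a bimatrix game. Every strategy of player 2 is then a best reply to the option, whatever the payoffs. Situations of this kind motivated the theory of strategic stability of Kohlberg and Mertens [13, 17], and in generic two-person trees the stable sets of Mertens are forced by a short list of axioms [8]. Our main results concern the simplest such trees.

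(a) For generic games with one outside option, finding a stable *outcome* is equivalent to satisfiability under randomized reductions (Theorem 3).

(b) With an outside option for each player, finding an outcome of nonzero *index* is hard for the polynomial hierarchy under randomized reductions (Theorem 4).

(c) For generic games with one outside option, finding an *equilibrium* in a Mertens-stable set is PSPACE-complete. It remains so if an error below $1/20$ is allowed in each probability, and if all equilibria have the same outcome and form one convex set (Theorems 5 and 6).

By comparison, finding an equilibrium of a bimatrix game, or even a proper one, is PPAD-complete [2, 20]. Finding one of positive index in a nondegenerate game is PPADS-complete [14]. Stronger lower bounds are known for equilibria that need not exist [4], for verifying refinements in three-person games [11], and for reproducing the output of particular homotopy methods [5]. Wilson [24] used lexical pivoting to compute sets with a weaker stability property, and Jansen and Vermeulen [12] gave a finite procedure for the stable sets of [13]. We know of no earlier lower bound beyond PPAD for finding stable solutions when the matrix is nondegenerate or the game tree is generic.

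NOTE. Input data are rational and written in binary. A problem about games is called *hard on open sets* if the reduction produces a game and a rational $\delta>0$ such that any game with the same tree, and with payoffs within $\delta$, serves equally well. Our payoffs are exponentially large, so these neighborhoods are exponentially small in relative terms. We write $\|\cdot\|$ for the maximum norm, $\mathbf e$ for the vector of ones, $\xi^+=\max(\xi,0)$, and $[\xi]_c=\max(-c,\min(\xi,c))$. The last operation acts on vectors elementwise.

## 2. STABILITY AND CIRCUITS

We first fix the terminology for games. Let $\mathbf x$ and $\mathbf y$ denote mixed strategies in a bimatrix game. A *tremble* of size $\vartheta\in[0,1]$ is a vector $\boldsymbol\eta=\vartheta(\bar{\mathbf x},\bar{\mathbf y})$, where $\bar{\mathbf x}$ and $\bar{\mathbf y}$ are mixed strategies. An *$\boldsymbol\eta$-equilibrium* is a pair $(\mathbf x,\mathbf y)\geqslant\boldsymbol\eta$ in which every pure strategy whose probability exceeds its lower bound is a best reply. A closed set of equilibria is *robust* if each of its neighborhoods contains an $\boldsymbol\eta$-equilibrium for every sufficiently small tremble. The minimal robust sets are the *KM-stable* sets of [13].

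We use Mertens's definition in the form given in [9]. Let $T_\varepsilon$ be the polytope of trembles of size at most $\varepsilon$, and let $E$ be the set of all $(\boldsymbol\eta,\mathbf x,\mathbf y)$ such that $(\mathbf x,\mathbf y)$ is an $\boldsymbol\eta$-equilibrium. For $X\subseteq E$, let $X_\varepsilon$ and $\partial X_\varepsilon$ be the parts of $X$ over $T_\varepsilon$ and over its boundary. A set of equilibria is *Mertens-stable* if it is the fiber $X_0$ of a closed set $X\subseteq E$ such that

(i) for every neighborhood $U$ of $X_0$ in $X$, the closure of some component of $U\setminus\partial X_1$ is a neighborhood of $X_0$ in $X$, and

(ii) for some $\varepsilon>0$, the projection $(X_\varepsilon,\partial X_\varepsilon)\to(T_\varepsilon,\partial T_\varepsilon)$ is nonzero in rational Čech cohomology.

Our lower bound uses only three properties of these sets [17]. They are connected, they are robust, and their points are *perfect*, that is, limits of $\boldsymbol\eta$-equilibria for strictly positive trembles tending to zero.

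We also need the following standard properties of the *index* of a set of equilibria that is open and closed in the set of all equilibria (see [19, 6]).

- The index is additive, its total is 1, and it is $\pm1$ at each equilibrium of a nondegenerate game.
- The total index in an open set is constant under a continuous change of payoffs during which no equilibrium lies on the boundary of that set.
- Deleting a strategy that is nowhere a best reply on a set does not change the index of the set.
- A set of nonzero index is robust.

In an *outside-option game*, player 1 either *exits*, which ends the game, or chooses a row of an *inner* bimatrix game. In the latter case player 2 chooses a column without seeing the row. An *exit equilibrium* is one in which player 1 exits with probability 1. In any other equilibrium, the play conditional on not exiting is an inner equilibrium that pays player 1 at least as much as exit. An *outcome* is a probability distribution on the ends of the tree. It is *stable* if the set of equilibria that induce it is robust, and its index is the index of that set.

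An outside-option game is called *generic* if its inner game is nondegenerate and no inner equilibrium pays player 1 exactly as much as exit. (A game is nondegenerate if no mixed strategy has more pure best replies than there are elements in its support.) Almost all payoffs are generic. Moreover, a generic game within any given rational distance of a given game can be computed in polynomial time. One makes the usual lexical perturbation of the inner game with an exponentially small parameter, and then moves the exit payoff by a much smaller amount. Hardness on open sets therefore implies hardness for generic games.

All our reductions pass through piecewise linear maps. A *circuit* has nodes $z_1,\ldots,z_m$, the first $n$ of which form the input $\mathbf u$. The other nodes are determined by

$$z_k=L_k(\mathbf z),\qquad n<k\leqslant m,\tag{1}$$

where $L_k$ is a rational affine function of the inputs and of the $z_j^+$ with $n<j<k$. Write $\mathbf Z(\mathbf u)$ for the solution of (1). The outputs are $f_i(\mathbf u)=L_i(\mathbf Z(\mathbf u))$ for $i\leqslant n$, where $L_i$ is affine in the inputs and all the $z_j^+$ with $j>n$. A sum, a maximum or minimum of two terms, an absolute value, or a truncation costs a bounded number of nodes.

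LEMMA 1. *For any circuit, positive integers $\Lambda$ and $K$ with the following properties can be computed in polynomial time.*

(a) *$\mathbf Z$ has Lipschitz constant $\Lambda$. If $\mathbf z$ satisfies each of the equations (1) to within $\gamma$, then $\|\mathbf z-\mathbf Z(\mathbf u)\|\leqslant\Lambda\gamma$ and $|L_i(\mathbf z)-f_i(\mathbf u)|\leqslant\Lambda\gamma$ for $i\leqslant n$.*

(b) *If $\|\mathbf u\|\leqslant9$ and $|z_k|\leqslant|L_k(\mathbf z)|+1$ for all $k>n$, then $\sum_k|z_k|<K$.*

*Proof.* Let the positive integer $B$ bound the sum of the absolute values of the coefficients of each $L_k$, including the constant term. In each assertion, passing to the next node multiplies the bound obtained so far by at most $B+1$. Thus $\Lambda=(B+1)^{m+1}$ and $K=10m\Lambda$ will do. ∎

One particular circuit will be used three times. Let $\Phi$ be a formula in conjunctive normal form with $\ell$ variables, and regard assignments as vectors of signs. For $\mathbf v\in\mathbb R^\ell$, give the $i$th variable the value $v_i$, its negation the value $-v_i$, and each clause the largest value of its literals. Let $\rho(\mathbf v)$ be the positive part of the least of the clause values and the numbers $|v_i|$. Put

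$$\kappa(\mathbf v)=\min(2\rho(\mathbf v),8),\qquad \mathbf g(\mathbf v)=[2\mathbf v]_{\kappa(\mathbf v)}.\tag{2}$$

LEMMA 2.

(a) *If $\kappa(\mathbf v)>0$, then the sign vector $\mathbf a$ of $\mathbf v$ satisfies $\Phi$ and $\mathbf g(\mathbf v)=\kappa(\mathbf v)\mathbf a$. Otherwise $\mathbf g(\mathbf v)=\mathbf 0$.*

(b) *If $\kappa(\mathbf v)<8$, then $\kappa(\mathbf v)\leqslant2\|\mathbf v-\mathbf g(\mathbf v)\|$ and $\|\mathbf v\|\leqslant3\|\mathbf v-\mathbf g(\mathbf v)\|$.*

(c) *If $\mathbf a$ is the only satisfying assignment and $a_i(v_i-g_i(\mathbf v))>0$ for all $i$, then $\kappa(\mathbf v)=8$.*

*Proof.* The function $\rho$ equals $\min_i|v_i|$ on the open orthants of the satisfying assignments and vanishes elsewhere. This gives (a).

Part (b) is clear if $\kappa=0$. If $0<\kappa<8$, then $\kappa=2\rho$, and an element with $|v_i|=\rho$ has $|v_i-g_i|=\rho$. This proves the first inequality, and the second follows from $\|\mathbf g\|=\kappa$.

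In (c), $\mathbf g(\mathbf v)=\kappa(\mathbf v)\mathbf a$ for every $\mathbf v$, so the hypothesis says that $a_iv_i>\kappa$ for all $i$. Hence $\rho>\kappa$, which rules out $\kappa=2\rho$. ∎

We shall combine part (c) with the theorem of Valiant and Vazirani [23]. It states that distinguishing unsatisfiable formulas from formulas with exactly one satisfying assignment is NP-hard under randomized polynomial-time reductions.

## 3. NONDEGENERATE MATRICES

We begin in the setting of [1]. The translation of a circuit into an LCP below follows the idea of Mehta [16]. The additional task is to make the matrix nondegenerate without splitting the degenerate solution.

THEOREM 1. *From $\Phi$ one can construct in polynomial time a positive nondegenerate matrix $\mathbf M$ and a solution of* LCP($-\mathbf e,\mathbf M$) *that is the only solution if $\Phi$ is unsatisfiable, and is not stable if $\Phi$ has exactly one satisfying assignment. Hence finding a stable solution, for positive nondegenerate matrices, is NP-hard under randomized reductions.*

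*Proof.* Take a circuit for $\mathbf g$, and for each $i\leqslant\ell$ append a node $i'$ that computes $9-g_i$. Introduce variables $x_i=v_i+9$ for $i\leqslant\ell$, and let $x_k$ stand for $z_k^+$ for $k>\ell$. Then $L_k$ is affine in $x_1,\ldots,x_{k-1}$. Define $\mathbf N$ and $\mathbf p$ by

$$(\mathbf N\mathbf x+\mathbf p)_i=x_i+x_{i'}-18\quad(i\leqslant\ell),\qquad(\mathbf N\mathbf x+\mathbf p)_k=x_k-L_k\quad(k>\ell).$$

Let $\mathbf X(\mathbf v)$ be the vector $\mathbf x$ obtained by evaluating the circuit exactly, and let $\mathbf x^0=\mathbf X(\mathbf 0)$. For $0<\varepsilon\leqslant1/(160\Lambda^2)$ put

$$\mathbf N_\varepsilon=\mathbf N+\varepsilon\mathbf I,\qquad \mathbf p_\varepsilon=\mathbf p-\varepsilon\mathbf x^0.$$

Since $\mathbf g(\mathbf 0)=\mathbf 0$, the vector $\mathbf x^0$ solves LCP($\mathbf p_\varepsilon,\mathbf N_\varepsilon$).

Let $\mathbf a$ be a sign vector and let $\mathbf d=(-\mathbf a,\mathbf 0)$. Suppose that $\mathbf x$ solves LCP($\mathbf p_\varepsilon+\vartheta\mathbf d,\mathbf N_\varepsilon$), where $0\leqslant\vartheta\leqslant\frac14$, and put $\Delta=\|\mathbf x-\mathbf x^0\|$. Complementarity in a row $i\leqslant\ell$ gives $x_i\leqslant19$, so $\|\mathbf v\|\leqslant10$. In a row $k>\ell$ it gives $x_k=z_k^+$ with $z_k=L_k-\varepsilon(x_k-x_k^0)$. By Lemma 1,

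$$\|\mathbf x-\mathbf X(\mathbf v)\|\leqslant\Lambda\varepsilon\Delta,\qquad\Delta\leqslant\Lambda\varepsilon\Delta+\Lambda\|\mathbf v\|,$$

so that $\Delta\leqslant2\Lambda\|\mathbf v\|$. For $i\leqslant\ell$, therefore, $w_i$ differs from $v_i-g_i(\mathbf v)-\vartheta a_i$ by at most $2\Lambda\varepsilon\Delta\leqslant\|\mathbf v\|/40\leqslant\frac14$. If $x_i$ were zero, then $v_i=-9$ and $w_i$ would be negative. Thus $w_i=0$, and

$$\|\mathbf v-\mathbf g(\mathbf v)-\vartheta\mathbf a\|\leqslant\|\mathbf v\|/40.\tag{3}$$

If $\kappa(\mathbf v)<8$, then (3) and Lemma 2(b) give $\|\mathbf v\|\leqslant4\vartheta$. We draw two conclusions.

(1) If $\Phi$ is unsatisfiable and $\vartheta=0$, then $\mathbf v=\mathbf 0$ and $\mathbf x=\mathbf x^0$.

(2) If $\mathbf a$ is the only satisfying assignment and $\vartheta>0$, then $\kappa(\mathbf v)=8$, so $\Delta\geqslant4$. For otherwise the right side of (3) is at most $\vartheta/10$, and Lemma 2(c) is contradicted.

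Now let the integer $C$ exceed the absolute values of all elements of $\mathbf N_\varepsilon$ and $\mathbf p_\varepsilon$ for $0\leqslant\varepsilon\leqslant1$, and define the positive matrix

$$\mathbf M=\begin{bmatrix}\mathbf N_\varepsilon&\mathbf p_\varepsilon\\ \mathbf 0^T&0\end{bmatrix}+C\mathbf e\mathbf e^T.$$

Let $(\boldsymbol\xi,\tau)$ solve LCP($-\mathbf e+\vartheta(\mathbf d,0),\mathbf M$). The last element of $\mathbf w$ is $\lambda=C(\mathbf e^T\boldsymbol\xi+\tau)-1\geqslant0$. If $\tau>0$, then $\lambda=0$ and $\boldsymbol\xi/\tau$ solves LCP($\mathbf p_\varepsilon+(\vartheta/\tau)\mathbf d,\mathbf N_\varepsilon$). When $\vartheta=0$, the case $\tau=0$ cannot occur. It would require $\boldsymbol\xi\neq\mathbf 0$, and at the first nonzero element $\xi_k$ we would have $w_k\geqslant\xi_k+\lambda>0$.

The multiple of $(\mathbf x^0,1)$ whose elements sum to $1/C$ solves LCP($-\mathbf e,\mathbf M$). By the two conclusions above, it has the properties claimed.

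It remains to choose $\varepsilon$. Each principal minor of $\mathbf M$ has, for some index set $S$, one of the forms

$$\det(\mathbf N_{SS}+C\mathbf e\mathbf e^T+\varepsilon\mathbf I),\qquad C\det\bigl(\mathbf N_{SS}-\mathbf p_S\mathbf e^T+\varepsilon(\mathbf I+\mathbf x^0_S\mathbf e^T)\bigr).$$

These are polynomials in $\varepsilon$ with leading coefficients $1$ and $C(1+\mathbf e^T\mathbf x_S^0)$, both positive. All their coefficients have polynomial length. By the usual lower bound on nonzero roots, a single sufficiently small $\varepsilon$ of polynomial length is a root of none of them. ∎

## 4. THE GAME OF A CIRCUIT

The degenerate solution in Theorem 1 can be destroyed by a small change of the data. We now build games in which the difficulty survives such changes.

Let a circuit compute a map $\mathbf f:\mathbb R^n\to[-8,8]^n$, and put

$$\mathbf V(\mathbf u)=\mathbf u-\mathbf f(\mathbf u),\qquad W=\{\mathbf u:\|\mathbf V(\mathbf u)\|<1\}.$$

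We call $\mathbf f$ *split* if $|u_1|\geqslant1$ throughout $W$. In that case $W^+$ and $W^-$ denote the parts of $W$ in which $u_1$ is positive and negative.

Let $\Lambda$ and $K$ be any constants with the properties of Lemma 1. The inner game has rows $(k,\sigma)$ for $1\leqslant k\leqslant m$ and $\sigma=\pm1$. It has columns with the same labels, and one further column labeled 0. With a mixed strategy $\mathbf y$ we associate

$$z_k=K(y_{k,1}-y_{k,-1}),\qquad \mathbf u=(z_1,\ldots,z_n).$$

Call $\mathbf y$ *complementary* if $y_{k,1}y_{k,-1}=0$ for all $k$. For such a strategy,

$$z_k^+=Ky_{k,1},\qquad\sum_k|z_k|=K(1-y_0).\tag{4}$$

Replacing each $z_j^+$ by $Ky_{j,1}$ turns $z_k-L_k$ into an affine function of $\mathbf y$. Let $F_k(\mathbf y)$ be this function if $k\leqslant n$, and $2\Lambda$ times this function if $k>n$. Put $\varphi=\max_k|F_k(\mathbf y)|$. If $\mathbf y$ is complementary, the equations (1) hold to within $\varphi/(2\Lambda)$, and Lemma 1 gives

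$$|V_i(\mathbf u)-F_i(\mathbf y)|\leqslant\varphi/2\quad(i\leqslant n),\qquad\|\mathbf V(\mathbf u)\|\leqslant3\varphi/2.\tag{5}$$

For a distribution $\boldsymbol\mu$ on the rows, put $\nu_k=\mu_{k,1}-\mu_{k,-1}$. Let $c=1/(10m)$ and $\delta=1/(1000m)$. The outside-option game $\Gamma(\mathbf f)$ has the following payoffs.

- Against $\mathbf y$, row $(k,\sigma)$ pays player 1 the amount $u_1/32-\sigma F_k(\mathbf y)$.
- Against $\boldsymbol\mu$, column $(k,\sigma)$ pays player 2 the amount $\sigma\nu_k-c$, and column 0 pays 0.
- Exit pays 0 to player 1 and 4 to player 2.

The best row thus pays $u_1/32+\varphi$. Player 2 proposes values for the nodes, and player 1 profits from the largest error. Complementarity will be enforced by strict dominance, which small changes of payoff do not disturb. All our lower bounds for games rest on the next theorem.

THEOREM 2. *Let $\mathbf f$ be split. Then every outside-option game whose payoffs are within $\delta$ of those of $\Gamma(\mathbf f)$ has the following properties.*

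(a) *Every inner equilibrium has $\mathbf u\in W$. It pays player 1 more than exit if $\mathbf u\in W^+$, and less than exit if $\mathbf u\in W^-$.*

(b) *In a perfect equilibrium, $\mathbf y$ is complementary. In any exit equilibrium with $\mathbf y$ complementary, $\mathbf u\in W^-$, $y_0>0$, and the equations (1) hold to within 1.*

(c) *Let signs $a_i$ be given for $i$ in a nonempty set $I\subseteq\{1,\ldots,n\}$. Let $\bar{\mathbf x}$ be uniform on the rows $(i,a_i)$, and let $\bar{\mathbf y}$ be arbitrary. If an exit equilibrium is a limit of $\vartheta(\bar{\mathbf x},\bar{\mathbf y})$-equilibria for positive $\vartheta$ tending to zero, then $\mathbf u\in W^-$ and $a_iV_i(\mathbf u)>0$ for all $i\in I$.*

(d) *Let $Q$ be a nonempty closed convex set that contains the unit ball about $\mathbf f(\mathbf u)$ for every $\mathbf u\in Q$. Then the inner equilibria with $\mathbf u\in Q$ have total index 1.*

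*Proof.* We calculate with the payoffs of $\Gamma(\mathbf f)$. Measured by these, a best reply in the nearby game is within $2\delta$ of the best. The columns $(k,1)$ and $(k,-1)$ have average payoff $-c<-2\delta$, so they are never both best replies to the same $\boldsymbol\mu$. Hence any best reply to a distribution on the rows is complementary.

(a) Let $(\boldsymbol\mu,\mathbf y)$ be an inner equilibrium, and suppose that $\varphi>4\delta$. Every row $(k,\sigma)$ in use satisfies

$$-\sigma F_k(\mathbf y)\geqslant\varphi-2\delta>\varphi/2.\tag{6}$$

Opposite rows are therefore not both used. Thus $\sum_k|\nu_k|=1$ and $\|\boldsymbol\nu\|\geqslant1/m$. It follows that $y_0=0$, and that column $(k,\sigma)$ is used only if $\sigma\nu_k>0$, in which case row $(k,\sigma)$ is used as well.

So (6) holds whenever $z_k$ is nonzero with sign $\sigma$. For $k\leqslant n$, (5) then gives $\sigma V_k(\mathbf u)<0$, whence $|z_k|<8$. For $k>n$ we obtain $|z_k|<|L_k(\mathbf z)|$. By Lemma 1(b) and (4), $y_0>0$, a contradiction.

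Hence $\varphi\leqslant4\delta$ and

$$\|\mathbf V(\mathbf u)\|\leqslant6\delta.\tag{7}$$

In the nearby game, player 1's payoff less the exit payoff is within $6\delta$ of $u_1/32$. Since $|u_1|\geqslant1$ and $6\delta<1/32$, it has the sign of $u_1$.

(b) In a perfect equilibrium, $\mathbf y$ is a best reply to a completely mixed strategy, and so to the distribution that this strategy induces on the rows. It is therefore complementary.

In an exit equilibrium, $u_1/32+\varphi\leqslant2\delta$. If $\mathbf y$ is complementary, (5) gives $|u_1|\leqslant8+3\varphi/2$, and these two inequalities imply $\varphi<\frac12$. Hence $\mathbf u\in W$, $\|\mathbf u\|\leqslant9$, and (1) holds to within 1. Lemma 1(b) and (4) give $y_0>0$. Finally, $u_1\leqslant64\delta<1$, so $\mathbf u\in W^-$.

(c) Let $\mathbf y$ be the limiting strategy of player 2. Pass to a subsequence along which the set $J$ of inner rows played above their lower bounds is constant. Take a late term of this subsequence, and let $\boldsymbol\mu$ be its conditional distribution on the rows. Every column in the support of $\mathbf y$ is a best reply to $\boldsymbol\mu$. Thus $\mathbf y$ is complementary and (b) applies. In particular, column 0 is a best reply, so

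$$\|\boldsymbol\nu\|\leqslant c+2\delta\leqslant\frac1{5m}.\tag{8}$$

Each row $(k,\sigma)\in J$ is a best reply to $\mathbf y$ in the whole game. Comparing it with exit, and using $u_1\leqslant-1$, we find that $-\sigma F_k(\mathbf y)\geqslant1/32-2\delta>4\delta$. So (6) holds for every row in $J$, and $J$ contains no opposite rows.

Write $\boldsymbol\mu=\lambda\bar{\mathbf x}+(1-\lambda)\boldsymbol\mu'$, where $\boldsymbol\mu'$ is a distribution on $J$ and $\lambda=1$ if $J$ is empty. Neither $\bar{\mathbf x}$ nor $\boldsymbol\mu'$ uses opposite rows, so $\sum_k|\nu_k|\geqslant1-2\lambda$. By (8), $\lambda\geqslant\frac25$.

If $i\in I$ and the row $(i,-a_i)$ were not in $J$, we would have $a_i\nu_i\geqslant\lambda/m$, contrary to (8). That row therefore satisfies (6), so $a_iF_i(\mathbf y)>\varphi/2$. By (5), $a_iV_i(\mathbf u)>0$.

(d) Choose $\mathbf b\in\mathbf f(Q)$. For $0\leqslant t\leqslant1$, replace each output function $L_i$ by $(1-t)L_i+tb_i$, keeping the perturbation of the payoffs fixed. The circuit now computes $\mathbf f_t=(1-t)\mathbf f+t\mathbf b$, and $\Lambda$ and $K$ remain valid. The proof of (7) did not use the assumption that $\mathbf f$ is split, so every inner equilibrium has $\|\mathbf u-\mathbf f_t(\mathbf u)\|<1$.

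If $\mathbf u\in Q$, then by convexity $Q$ contains the unit ball about $\mathbf f_t(\mathbf u)$. Thus no equilibrium has $\mathbf u$ on the boundary of $Q$, and the total index inside is independent of $t$. At $t=1$ every equilibrium has $\mathbf u\in Q$, so this total is 1. ∎

## 5. STABLE OUTCOMES

A generic game tree has finitely many equilibrium outcomes, and at least one of them is stable [13]. We can now determine the cost of finding one when there is a single outside option.

THEOREM 3. *A stable outcome of a generic outside-option game can be found in polynomial time with an oracle for satisfiability. Conversely, finding a stable outcome of an outside-option game is NP-hard on open sets under randomized reductions.*

*Proof.* Use the oracle to search for the supports of an inner equilibrium that pays player 1 more than exit. If there is one, it is an isolated equilibrium of the whole game with index $\pm1$, and its outcome is stable. If there is none, every equilibrium is an exit equilibrium, so exit has index 1 and is stable.

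For the converse, let $\mathbf u=(u_1,\mathbf v)$ and

$$\mathbf f(\mathbf u)=(\kappa(\mathbf v)-4,\ \mathbf g(\mathbf v)).$$

By Lemma 2(b), each point of $W$ has either $\kappa<2$ or $\kappa=8$. Hence $\mathbf f$ is split, with $\kappa<2$ on $W^-$ and $\kappa=8$ on $W^+$. Consider any game within $\delta$ of $\Gamma(\mathbf f)$.

If $\Phi$ is unsatisfiable, then $W^+$ is empty. By Theorem 2(a), exit is the only equilibrium outcome.

Suppose that $\Phi$ has exactly one satisfying assignment $\mathbf a$. Apply Theorem 2(c) with the signs $\mathbf a$ on the coordinates $\mathbf v$. An exit equilibrium that is a limit for these trembles would have $\mathbf u\in W^-$, but also $\kappa=8$ by Lemma 2(c). There is thus no such limit, and exit is not stable.

Any stable outcome therefore distinguishes the two cases, and the result follows from [23]. ∎

COROLLARY. *Finding a point of a KM-stable set of a generic outside-option game is NP-hard under randomized reductions.*

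*Proof.* In the second case above, every robust set contains an equilibrium that is not an exit equilibrium. In a generic game this equilibrium is robust by itself. By minimality, no KM-stable set contains an exit equilibrium. ∎

A stronger requirement is that the outcome have nonzero index. Pahl and Pimienta have shown that in generic trees this is equivalent to the hyperstability of [13] (see [9, Section 2]). Govindan, von Schemde, and von Stengel [6] used outside options to construct components of arbitrary index, and we use their idea of cutting off selected equilibria.

In a *two-option game*, player 2 may first *quit*. If he does not, an outside-option game is played. Write $\#\Phi$ for the number of satisfying assignments of $\Phi$.

THEOREM 4. *From formulas $\Phi$ and $\Psi$ in conjunctive normal form, one can construct in polynomial time a two-option game and a number $\delta>0$ with the following property. In every two-option game with payoffs within $\delta$, the only possible equilibrium outcomes are exit and quit, and their indices are $\#\Psi-\#\Phi$ and $1-\#\Psi+\#\Phi$. Hence finding an outcome of nonzero index is hard on open sets for every language in the polynomial hierarchy, under randomized reductions.*

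*Proof.* By adding variables with forced values, we may assume that the two formulas have the same variables. Attach subscripts to the functions (2) to indicate the formula. Let $\omega(s)=[4(s-1)^+]_8$, and for $\mathbf u=(u_1,s,\mathbf v)$ put

$$\mathbf f(\mathbf u)=\Bigl([\kappa_\Phi]_{\omega(s)}+[8-\kappa_\Psi]_{\omega(-s)}-4,\ \ [2s]_8,\ \ [\mathbf g_\Phi]_{\omega(s)}+[\mathbf g_\Psi]_{\omega(-s)}\Bigr).$$

The second coordinate shows that a point of $W$ falls into one of three cases:

(1) $|s|<1$, where $f_1=-4$.

(2) $s>7$, where $\mathbf f=(\kappa_\Phi-4,\ 8,\ \mathbf g_\Phi)$.

(3) $s<-7$, where $\mathbf f=(4-\kappa_\Psi,\ -8,\ \mathbf g_\Psi)$.

By Lemma 2(b), $\mathbf f$ is split. The set $W^+$ consists of the points of the second kind with $\kappa_\Phi=8$ and the points of the third kind with $\kappa_\Psi\neq8$.

The points of the second kind with $\kappa_\Phi=8$ are the points of $W$ in the disjoint sets $\{s\geqslant7,\ a_iv_i\geqslant7\text{ for all }i\}$, where $\mathbf a$ satisfies $\Phi$. Theorem 2(d) applies to each of these sets, so the corresponding inner equilibria have total index $\#\Phi$. In the same way, those of the third kind with $\kappa_\Psi=8$ have total index $\#\Psi$. Theorem 2(d) also applies to $\{s\leqslant-7\}$. The inner equilibria with $\mathbf u\in W^+$ therefore have total index $\#\Phi+1-\#\Psi$.

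By Theorem 2(a), these are the only equilibria of the outside-option game apart from exit equilibria, and exit is not a best reply at any of them. Hence exit has index $\#\Psi-\#\Phi$ in that game.

Now let quitting pay 0 to player 1 and 2 to player 2. If player 2 continues with positive probability in an equilibrium, the conditional play is an equilibrium of the outside-option game that pays him at least as much as quitting. His inner payoffs are less than 1 and exit pays him about 4. The conditional play is therefore an exit equilibrium, and quitting is not a best reply. Thus exit keeps its index, and the remainder of the total belongs to quit.

For the last assertion we use a theorem of Toda and Ogiwara [22]. For each language in the polynomial hierarchy there is a difference of two $\#$P functions, of the input and a random string of polynomial length, that equals the characteristic function of the language with probability at least $\frac23$. The parsimonious form of Cook's theorem [18] expresses this difference as $\#\Psi-\#\Phi$. When its value is 0 or 1, exactly one outcome has nonzero index, and that outcome reveals the value. ∎

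## 6. STABLE EQUILIBRIA

Even when the outcome is known to be exit, there remains the question of what player 2 would do if called upon. We show that this question is as hard as deciding quantified Boolean sentences, which is PSPACE-complete [18].

Let $\Xi$ be such a sentence, and represent truth by $1$ and falsehood by $-1$. The formula $(b_0\wedge\neg\Xi)\vee(\neg b_0\wedge\Xi)$ is false for exactly one value of $b_0$, namely the truth value $b^*$ of $\Xi$. Put this formula in prenex form with prefix $\exists\forall\cdots\exists\forall$, adding dummy variables if necessary. It then equals $\Theta_0(b_0)$, where $\Theta_\ell(b_0,\ldots,b_\ell)$ has no quantifiers and

$$\Theta_{k-1}(\mathbf b)=\neg\bigl(\Theta_k(\mathbf b,1)\wedge\Theta_k(\mathbf b,-1)\bigr).$$

We use the classical representation of a formula by a series-parallel network, folding the plane so that an exponentially large network has a small circuit. Let $\psi(\xi)=5-8|\xi|$, so that $\psi\geqslant1$ for $|\xi|\leqslant\frac12$ and $\psi\leqslant-1$ for $|\xi|\geqslant\frac34$. Let $H_\ell(\mathbf b;s,t)$ be $\Theta_\ell(\mathbf b)$, evaluated with minima, maxima, and changes of sign. Define

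$$H_{k-1}(\mathbf b;t,s)=-\max\bigl\{H_k(\mathbf b,[16s]_1;\ 4|s|-1,\ t),\ -\psi(4|s|-1)\bigr\}.\tag{9}$$

Note that $s$ and $t$ are interchanged on the left. Each $H_k$ is used only once, so $H_0$ has a circuit of polynomial size.

A *horizontal crossing* is a polygonal path from the left side to the right side of $[-1,1]\times[-\frac12,\frac12]$, within that rectangle. A *vertical crossing* is the transpose of a horizontal one.

LEMMA 3. *Let $\mathbf b$ be a vector of signs. If $\Theta_k(\mathbf b)$ is true, then $H_k(\mathbf b;\cdot,\cdot)\geqslant1$ on some horizontal crossing. If it is false, then $H_k(\mathbf b;\cdot,\cdot)\leqslant-1$ on some vertical crossing.*

*Proof.* By downward induction, the case $k=\ell$ being immediate. Let $G(s,t)$ denote the maximum in (9). The map $(s,t)\mapsto(4|s|-1,t)$ takes each of the rectangles $[-\frac12,0]\times[-1,1]$ and $[0,\frac12]\times[-1,1]$ onto $[-1,1]^2$. We associate these rectangles with $b_k=-1$ and $b_k=1$.

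Suppose that $\Theta_k(\mathbf b,-1)$ and $\Theta_k(\mathbf b,1)$ are both true. Pull their horizontal crossings back to the two rectangles. Join them along $s=0$, and extend them horizontally to $s=\pm1$. At points of this path with $\frac1{16}\leqslant|s|\leqslant\frac12$, the first term of $G$ is at least 1. At its other points the second term is at least 1. So $G\geqslant1$ on a horizontal crossing.

Suppose instead that one of the two formulas is false, and pull its vertical crossing back to the associated rectangle. On this path $\frac18\leqslant|s|\leqslant\frac38$, and both terms of $G$ are at most $-1$.

The change of sign and the transposition in (9) complete the step. ∎

We now place copies of the square about $(-2,0)$ and $(2,0)$, one for each value of $b_0$. With $s'=|s|-2$ and $\chi(\xi,t)=(\min\{1,\ 2-2|\xi|,\ t-1\})^+$, put

$$\begin{aligned}
h(s,t)&=\max\bigl\{\min\{H_0([s]_1;s',t),\ \psi(t)\},\ -\psi(s')\bigr\},\\
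\beta(s,t)&=t-[t-h(s,t)]_3,\\
\alpha(s,t)&=(s-4)^+-(-s-4)^++\chi(s+2,t)-\chi(s-2,t).
\end{aligned}$$

LEMMA 4. *Let $P$ be a connected subset of $\{|\alpha|<1,\ |\beta|<1\}$ on which $\alpha$ takes both positive and negative values. Then $b^*s\geqslant\frac32$ throughout $P$.*

*Proof.* The two cases are mirror images, so assume that $b^*=-1$. The function $\alpha$ is negative on $D_1\cup D_3$, positive on $D_2\cup D_4$, and zero elsewhere, where

$$\begin{aligned}D_1&=\{s<-4\},& D_2&=\{|s+2|<1,\ t>1\},\\ D_3&=\{|s-2|<1,\ t>1\},& D_4&=\{s>4\}.\end{aligned}$$

Since $\beta$ is the median of $t-3$, $h$, and $t+3$, we have $\beta\geqslant1$ if $h\geqslant1$ and $t\geqslant-2$. Likewise $\beta\leqslant-1$ if $h\leqslant-1$ and $t\leqslant2$.

As $\Theta_0(1)$ is true, Lemma 3 gives a path from $s=1$ to $s=3$, within $[1,3]\times[-\frac12,\frac12]$, on which $h\geqslant1$. Attach upward vertical rays to both ends. On these rays $-\psi(s')=3$, so $\beta\geqslant1$ on the whole curve. The curve misses $P$ and separates $D_3$ from $D_2\cup D_4$. Since $P$ meets $D_2\cup D_4$, it misses $D_3$, and so it must meet $D_1$.

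As $\Theta_0(-1)$ is false, there is a path from $t=-1$ to $t=1$, within $[-\frac52,-\frac32]\times[-1,1]$, on which $h\leqslant-1$. Attach a downward ray to its lower end and an upward ray to its upper end. On these rays $\psi(t)\leqslant-1$ and $-\psi(s')\leqslant-1$, so again $h\leqslant-1$. On the resulting curve, $\beta\leqslant-1$ where $t\leqslant2$, and $\alpha=1$ where $t\geqslant2$. This curve also misses $P$, and it separates $D_1$ from $\{s>-\frac32\}$. ∎

THEOREM 5. *From $\Xi$ one can construct in polynomial time an outside-option game, two of its columns, and a number $\delta>0$ with the following property. In every outside-option game with payoffs within $\delta$,*

(a) *all equilibria are exit equilibria, and they form a convex set, and*

(b) *at every point of every Mertens-stable set, one of the two columns has probability at least $\frac1{10}$ and the other has probability zero, the first being used if and only if $\Xi$ is true.*

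*Hence finding a point at distance less than $\frac1{20}$ from a Mertens-stable set is PSPACE-hard on open sets.*

*Proof.* For $\mathbf u=(u_1,s,t)$ let

$$\mathbf f(\mathbf u)=(-2,\ s-\alpha(s,t),\ t-\beta(s,t)).$$

This map takes its values in $[-8,8]^3$, and $\mathbf V=(u_1+2,\alpha,\beta)$. It is split, and $W^+$ is empty. Let $K_0\geqslant10$ satisfy Lemma 1(b) for its circuit, and append a last node $z_m=K_0s$. For the enlarged circuit we may take $K=11K_0$. The required game is $\Gamma(\mathbf f)$, and the two columns are $(m,1)$ and $(m,-1)$.

By Theorem 2(a), every equilibrium of a nearby game is an exit equilibrium. The equilibria are thus described by the linear inequalities stating that no row pays more than exit. This proves (a).

Let $S$ be Mertens-stable. It is connected and its points are perfect. By Theorem 2(b), its image $P$ in the $(s,t)$-plane is a connected subset of $\{|\alpha|<1,\ |\beta|<1\}$. Since $S$ is robust, it contains a limit point for each of the two families of trembles given by Theorem 2(c) with $I=\{2\}$ and $a_2=\pm1$. So $\alpha$ takes both signs on $P$, and Lemma 4 gives $b^*s\geqslant\frac32$ throughout $S$. By Theorem 2(b) again,

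$$b^*z_m\geqslant\tfrac32K_0-1\geqslant K/10.$$

Since $\mathbf y$ is complementary, this proves (b). ∎

An ordinary equilibrium of these games can be found by linear programming, so the difficulty comes entirely from the demand for stability. The proof applies to any solution concept whose sets are connected, robust, and made up of perfect equilibria.

For the upper bound we carry out Mertens's existence argument [17] in polynomial space. Govindan and Wilson [7] give a related description of the maximal stable sets of two-person games.

THEOREM 6. *A point of a Mertens-stable set of any bimatrix game can be computed in polynomial space. The problem is therefore PSPACE-complete for generic outside-option games.*

*Proof.* For a set $J$ of pure strategies, let $E_J$ consist of those points of $E$ at which every strategy in $J$ is a best reply and every other strategy is at its lower bound. The sets $E_J$ are polytopes, and they cover $E$. By Cramer's rule we can choose $\varepsilon\in(0,1)$, of polynomial length, below every positive tremble size that occurs at a vertex of some $E_J\cap E_{J'}$.

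Let $E_J^\circ$ be the convex part of $E_J$ lying over the interior of $T_\varepsilon$. Form a graph on the sets $J$ with $E_J^\circ\neq\emptyset$, joining $J$ to $J'$ when $E_J^\circ$ meets $E_{J'}^\circ$. Its components correspond to the components $Y$ of the part of $E$ over the interior of $T_\varepsilon$. The fiber of each $Y$ over $\boldsymbol\eta$ has an index that does not depend on $\boldsymbol\eta$. These indices sum to 1, so some $Y$ has odd index. We verify (i) and (ii) for its closure $X$.

If $E_J^\circ$ meets $E_{J'}^\circ$, where possibly $J=J'$, then by the choice of $\varepsilon$ the polytope $E_J\cap E_{J'}$ has a vertex with $\boldsymbol\eta=\mathbf 0$. By convexity, the graph does not change when $\varepsilon$ is reduced. Thus for $0<\varepsilon'\leqslant\varepsilon$ the set $X_{\varepsilon'}\setminus\partial X_{\varepsilon'}$ is connected and dense in $X_{\varepsilon'}$. Every neighborhood of $X_0$ contains some $X_{\varepsilon'}$, and (i) follows.

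For (ii), represent the $\boldsymbol\eta$-equilibria as the fixed points of maps $F_{\boldsymbol\eta}$, continuous in $\boldsymbol\eta$, of the affine hull $\mathbb R^d$ of the strategy space. Let $U$ be an open neighborhood of $Y$ in $\operatorname{int}T_\varepsilon\times\mathbb R^d$ containing no other fixed points. Pull back the generator of $H^d(\mathbb R^d,\mathbb R^d\setminus\{\mathbf 0\})$ by $\mathrm{id}-F_{\boldsymbol\eta}$ to a class in $H^d(U,U\setminus Y)$. Duality turns this into a class in $H_{\dim T_\varepsilon}(X_\varepsilon,\partial X_\varepsilon)$. Its projection is the index times the fundamental class of $(T_\varepsilon,\partial T_\varepsilon)$. The projection is therefore nonzero in rational homology, and so in rational cohomology.

To find $Y$, fix a rational interior tremble $\boldsymbol\eta$ of polynomial length. After an affine change of variables, the $\boldsymbol\eta$-equilibria are the equilibria of a bimatrix game. Perturb that game lexically. Each resulting equilibrium has index $\pm1$, is determined by its support $J$, and tends to a point of $E_J^\circ$ as the perturbation vanishes. The index of $Y$ is thus odd exactly when its component of the graph contains an odd number of these supports.

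Such supports, and the edges of the graph, can be recognized in polynomial time. By Savitch's theorem [18], connectivity in the graph can be decided in polynomial space. We can therefore run through the vertices, counting the supports connected to each, until an odd count occurs at some $J$. Linear programming then gives a point of $E_J$ with $\boldsymbol\eta=\mathbf 0$, and this point lies in $X_0$. ∎

## 7. CONCLUSIONS AND FURTHER OUTLOOK

The parity argument behind Lemke's method also guarantees a solution that survives all small perturbations, but that solution can be much harder to find than an arbitrary one. For positive nondegenerate matrices, a polynomial-time procedure that passes from a given solution to a stable one would imply NP = RP. This applies in particular to procedures based on Broyden's auxiliary problems.

For games, the obstacle persists on open sets of payoffs. With a single outside option, a stable outcome costs as much as satisfiability, up to randomization, while a Mertens-stable equilibrium costs as much as any problem in PSPACE. Theorem 5 also bears on Broyden's question about bimatrix games. The unperturbed equilibria may form one convex polytope, while the points that perturbed equilibria can approach form a labyrinth inside it.

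Several questions remain. We have not determined the exact complexity of finding a stable solution for nondegenerate matrices, or a stable outcome in general game trees, and we give no upper bound to match Theorem 4. We also do not know whether the lower bounds for games hold on neighborhoods of inverse polynomial radius when the payoffs are confined to $[0,1]$.

Finally, the randomization in Theorem 3 may be difficult to remove. Consider a deterministic reduction to generic outside-option games that makes exit the only outcome for unsatisfiable formulas and an unstable outcome for all others. The index of exit would then be the characteristic function of unsatisfiability. That index is a difference of two $\#$P functions, and no such representation of unsatisfiability is known.
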